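\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{Estimation of convexly structured regression coefficients under $L$-subexponential covariates: the $\sqrt d$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression in $\R^d$ with isotropic $L$-subexponential covariates, independent noise with second moment at most $\sigma^2$, and coefficients in an arbitrary convex set. For sparse coefficients, Huber regression is known to reach the Gaussian error bound at the Gaussian sample size. We determine the worst case over all convex sets. If the tangent cone has Gaussian width $w$, then at a fixed confidence level Huber regression has error $O(\sigma w/\sqrt n+\sigma wd^{1/4}/n)$ once $n\gtrsim w^2+wd^{1/4}$, up to logarithmic factors in the terms containing $d^{1/4}$. In the worst case, no estimator that accesses the set through at most $e^{cw^2}$ projection or linear optimization queries can avoid these terms. Exhaustive search does avoid them for sets of diameter at most $\sigma$.

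The main tool is a central limit theorem for all norms. The expected norm of a normalized sum of $n$ independent, centered, isotropic $L$-subexponential vectors is $1+o(1)$ times its Gaussian value as soon as $n\gg\sqrt d\log^5d$. The power $\sqrt d$ is optimal. In the worst case, chaining needs $n\gtrsim d$ even for a bound up to a constant.
\end{abstract}

\section{Introduction}
We observe
\begin{align}
\label{model}
y_i=x_i^\top\beta^*+\xi_i,\quad i=1,\dots,n,
\end{align}
where the covariates $x_i\in\R^d$ and the noise variables $\xi_i$ form two independent i.i.d.\ sequences, and $\E\xi_i^2\le\sigma^2$. The structure of $\beta^*$ is expressed by a convex set $K\ni\beta^*$ or by a convex penalty. For standard Gaussian covariates, one formula covers every such structure. Let $w_*$ be the Gaussian width of the tangent cone of $K$ at $\beta^*$. Then a convex program achieves
\begin{align}
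\label{gauss}
\P\left(\|\hat\beta-\beta^*\|_2\lesssim\sigma\frac{w_*+\sqrt{\log(4/\delta)}}{\sqrt n}\right)\ge1-\delta
\end{align}
when $n\gtrsim w_*^2+\log(4/\delta)$; see \cite{CRPW,PV,CLL}.

Sasai \cite{Sas} considered $s$-sparse coefficients, for which $w_*^2$ is at most of order $s\log(d/s)$. He showed that $\ell_1$-penalized Huber regression keeps both the Gaussian error and the Gaussian sample size when the covariates are only $L$-subexponential. The studies he improved on \cite{SBR,GK} were aimed at arbitrary convex structures. His result therefore raises the question of whether subexponential tails cost nothing for every structure.

We show that the answer changes at $n\approx\sqrt d$. For isotropic covariates, fixed $L$ and $\delta$, and up to logarithmic factors, we prove the following.
\begin{itemize}
\item For every closed convex set, Huber regression satisfies \eqref{gauss} with the additional term $\sigma w_*d^{1/4}/n$, provided that $n\gtrsim w_*^2+w_*d^{1/4}$. The additional term is negligible when $n\gg\sqrt d$ (Theorem \ref{t:main} and Corollary \ref{c:main}).
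\item In the worst case, both terms containing $d^{1/4}$ are necessary for every estimator that makes at most $e^{cw_*^2}$ oracle queries to the set (Theorem \ref{t:lower}).
\item This loss is computational. For sets of diameter at most $\sigma$, exhaustive search attains \eqref{gauss} for all $n$ and $d$ (Theorem \ref{t:net}).
\end{itemize}
The upper bound rests on a central limit theorem that holds for every norm with far fewer summands than dimensions (Proposition \ref{p:clt}). It assumes neither independent coordinates nor log-concavity.

Below, $C$ and $c$ are positive numerical constants whose values may vary, and $C_L$ depends only on $L$. The symbols $\lesssim$ and $\gtrsim$ hide such constants.

\section{Related work, our estimation method and key idea}
\subsection{Some definitions}
\begin{definition}[$L$-subexponential random vector]
\label{d:sub}
For a real random variable $f$, put $\|f\|_{\psi_1}=\inf\{\eta>0:\E e^{|f|/\eta}\le2\}$. We call a random vector $z\in\R^d$ $L$-subexponential if $\|\langle z,v\rangle\|_{\psi_1}\le L\|v\|_2$ for all $v\in\R^d$.
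\end{definition}
For centered isotropic vectors this is the definition in \cite{Sas}. It implies that, for integers $p\ge2$,
\begin{align}
\label{moment}
\E|\langle z,v\rangle|^p\le2\,p!\,(L\|v\|_2)^p\le(pL\|v\|_2)^p.
\end{align}

\begin{definition}[Gaussian width]
Let $g\sim N(0,I_d)$. For a bounded set $T\subset\R^d$, put
\[
F_T(y)=\sup_{v\in T}\langle v,y\rangle,\qquad w(T)=\E F_T(g).
\]
For a convex set $K\ni\beta^*$, let $T_*$ be the intersection of the Euclidean unit ball with the cone generated by $K-\beta^*$, and put $w_*=w(T_*)$.
\end{definition}
Every norm is of the form $F_T$. We write $\|\cdot\|_\op$, $\|\cdot\|_*$ and $\|\cdot\|_\F$ for the operator, nuclear and Frobenius norms.

\begin{definition}[Oracle estimator]
An estimator with $q$ queries is a possibly randomized procedure that sees the data and asks at most $q$ adaptive questions about a compact convex set $K$. A question asks either for the Euclidean projection of a point onto $K$, or for the maximizer of least norm of a nonzero linear function on $K$. No other limit is put on computation.
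\end{definition}
A projection query also answers a membership or separation query.

\subsection{Related work}
\label{s:rel}
Error bounds for \eqref{model} depend on the size of $\E F_T(\sum_iz_i)$, where the $z_i$ are the covariates multiplied by random scalars. If the $z_i$ are centered and subGaussian, Talagrand's majorizing measure theorem bounds it by a constant times $\sqrt n\,w(T)$ \cite{Tal}. If they are subexponential, generic chaining \cite{Dir,Tal} gives
\begin{align}
\label{chain}
\E F_T\Big(\sum_{i=1}^nz_i\Big)\lesssim\sqrt n\,w(T)+\gamma_1(T,\|\cdot\|_2),
\end{align}
where $\gamma_1$ is Talagrand's functional. Bounds of this type underlie \cite{GK,SO,Sas}.

For sparse vectors the last term of \eqref{chain} is harmless. In general it can be of order $\sqrt d\,w(T)$. Stopping the chain early and using $\E\|\sum_iz_i\|_2\lesssim\sqrt{nd}$ replaces it by $(nd)^{1/4}w(T)$. Either bound has the Gaussian order for all $T$ only when $n\gtrsim d$, which excludes high-dimensional regression.

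The comparison of exponential and Gaussian widths in \cite{SBR} loses only a factor $\sqrt{\log d}$. It applies when the exponential part of the tail is governed by the $\ell_\infty$ norm, as it is for independent coordinates. Example \eqref{example} below shows that no logarithmic factor suffices under Definition \ref{d:sub}.

\subsubsection{Other related work}
Gaussian approximation with fewer summands than dimensions is known under restrictions on the set or on the distribution. Chernozhukov, Chetverikov and Kato \cite{CCK} treat sets of small entropy, and Brailovskaya and van Handel \cite{BvH} treat spectra of matrices. Oymak and Tropp \cite{OT} prove universality for general sets when the entries of the design are independent. Eldan and Lehec \cite{EL} compare arbitrary norms of a log-concave vector with those of a Gaussian vector. General Wasserstein bounds such as that of Zhai \cite{Zha} apply to all norms, but are small only when $n$ exceeds $d$. Sparse regression with covariates of finite kurtosis is studied in \cite{SF}.

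\subsection{Our estimation method and key idea}
For $\tau>0$, the Huber loss and its derivative are
\[
H_\tau(t)=\begin{cases}t^2/2&(|t|\le\tau)\\ \tau|t|-\tau^2/2&(|t|>\tau)\end{cases}
\quad\text{and}\quad h_\tau(t)=\max\{-\tau,\min\{t,\tau\}\}.
\]
Given a closed convex function $\Omega:\R^d\to\R\cup\{\infty\}$, we use
\begin{align}
\label{est}
\hat\beta\in\argmin_{\beta\in\R^d}\Big\{\frac1n\sum_{i=1}^nH_\tau(y_i-x_i^\top\beta)+\Omega(\beta)\Big\}.
\end{align}
The constraint $\beta\in K$ corresponds to $\Omega=0$ on $K$ and $\Omega=\infty$ elsewhere. As observed in \cite{Sas}, the scores $h_\tau(\xi_i)x_i$ stay subexponential because $h_\tau$ is bounded. What is missing is a sharp replacement for \eqref{chain}.

We use Lindeberg's method in place of chaining. After Gaussian smoothing, $F_T$ has a Hessian whose nuclear norm is controlled by $w(T)$, a fact familiar from online learning \cite{ALST}. The $p$th Taylor term pairs the $p$th derivative with the moment tensor $\E z^{\otimes p}$. The Cauchy--Schwarz inequality bounds this pairing by about $d^{p/4}$, whereas the threshold $\sqrt d$ requires $d^{(p-2)/4}$.

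To gain the missing factor, we integrate by parts $p-2$ times. Each step contracts one index of the moment tensor with a Gaussian vector, and we need the final matrix to have small operator norm. Contracting in a fixed order fails already for $\E g^{\otimes4}$. We therefore split the tensor into pieces in which all indices but one have small flattenings, and we always contract the exceptional index. Lemma \ref{l:mono} shows that, after a further splitting, this damages at most one other index in each piece. That index becomes the next exception.

Iterating the noncommutative Khintchine inequality goes back to Haagerup and Pisier \cite{HP}. The choice of order here is modeled on pendent pairs of symmetric submodular functions \cite{Que}. Lemma \ref{l:mono} is an operator-norm analogue of the weak monotonicity of quantum entropy \cite{LR,LKH}, and we prove it directly.

\section{Our main results and key propositions}
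This section states the results. All proofs are in the Appendix.
\begin{assumption}
\label{a:main}
In model \eqref{model},
\begin{itemize}
\item[(i)] the $x_i$ are $L$-subexponential with $L\ge1$, $\E x_i=0$ and $\E x_ix_i^\top=I$;
\item[(ii)] the $\xi_i$ are independent of the covariates, and $\E\xi_i^2\le\sigma^2$.
\end{itemize}
\end{assumption}
These are the distributional assumptions of \cite{Sas}. For $\delta\in(0,1)$, define
\[
D=d^{1/4}\log^{5/2}(ed),\qquad D_\delta=D\log(en)\log(4/\delta),\qquad r_\delta=\sqrt{\frac{\log(4/\delta)}n}.
\]

\begin{theorem}
\label{t:main}
Suppose that Assumption \ref{a:main} holds, that $\tau\ge4\sigma$, and that $\Omega$ has a subgradient of Euclidean norm at most $\kappa$ at $\beta^*$. Put
\[
T_r=\{v:\|v\|_2\le r,\ \Omega(\beta^*+v)-\Omega(\beta^*)\le r^2\}.
\]
Let $r>0$ satisfy
\begin{align}
\label{cond}
8\kappa+C\tau\left\{L\Big(\frac1{\sqrt n}+\frac{D_\delta}n\Big)\frac{w(T_r)}r+r_\delta\right\}\le r\le\frac\tau{24L^2}.
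\end{align}
Then, with probability at least $1-\delta$, every minimizer in \eqref{est} satisfies $\|\hat\beta-\beta^*\|_2\le r$. So does every point whose objective exceeds that of $\beta^*$ by at most $r^2/16$.
\end{theorem}

\begin{corollary}
\label{c:main}
Suppose that Assumption \ref{a:main} holds with $\sigma>0$. Let $\hat\beta$ minimize the Huber loss with $\tau=4\sigma$ over a closed convex set $K\ni\beta^*$.
\begin{itemize}
\item[(i)] If $n\ge C_L(w_*^2+w_*D_\delta+\log(4/\delta))$, then with probability at least $1-\delta$,
\begin{align}
\label{rate}
\|\hat\beta-\beta^*\|_2\le CL\sigma\Big(\frac{w_*}{\sqrt n}+r_\delta+\frac{w_*D_\delta}n\Big).
\end{align}
If moreover $\xi_i=0$, then with the same probability $\beta^*$ is the only point of $K$ that fits the data.
\item[(ii)] Fix $L$, $\sigma$ and the law of the noise. Let the other quantities vary so that $w_*\to\infty$ and $n/(w_*^2+D^2)\to\infty$. Then
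\[
\P\Big(\|\hat\beta-\beta^*\|_2\le V\frac{w_*}{\sqrt n}\Big)\to1\quad\text{for every fixed }V>\frac{(\E h_\tau(\xi_1)^2)^{1/2}}{\P(|\xi_1|<\tau)}.
\]
\end{itemize}
\end{corollary}

For $n\ge D_\delta^2$, part (i) is the Gaussian bound \eqref{gauss} under the Gaussian sample size condition. The constant in part (ii) is the classical asymptotic standard deviation of Huber regression. Projected gradient descent reaches the accuracy required in Theorem \ref{t:main} after $O(1+\|n^{-1}\sum_ix_ix_i^\top\|_\op\,\mathrm{diam}(K)^2/r^2)$ projections.

For the lower bound, let $d=m^2$ and identify $\R^d$ with the $m\times m$ matrices. The \emph{rank-one design} is $x=ab^\top$, where $a$ and $b$ are independent and uniform on $\{-1,1\}^m$. It is centered and isotropic. By hypercontractivity, $(\E|\langle x,v\rangle|^p)^{1/p}\le(p-1)\|v\|_2$ for $p\ge2$, so it satisfies Assumption \ref{a:main}(i) with a numerical $L$.

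\begin{theorem}
\label{t:lower}
Consider the rank-one design with $N(0,\sigma^2)$ noise, where $\sigma\ge0$. Let $C\le w\le d^{1/4}$ and $r>0$. Suppose that one of the following holds:
\[
\text{(a)}\quad n\le d/2\ \text{ and }\ r\le c\sigma\frac{wd^{1/4}}n,\qquad\qquad\text{(b)}\quad n\le cwd^{1/4}.
\]
Take any estimator with at most $e^{cw^2}$ queries, which may know $r$, $w$, $\sigma$ and the law of the design. Then there are a compact convex set $K$ of diameter at most $3r$ and a point $\beta^*\in K$ with $w_*\le w$ such that
\[
\P(\|\hat\beta-\beta^*\|_2\ge r/2)\ge3/4.
\]
\end{theorem}

Up to logarithmic factors, case (a) matches the last term of \eqref{rate}. Case (b) matches the term $w_*D_\delta$ in the sample size, since $r$ is arbitrary there even without noise. When $w>d^{1/4}$ or $n>d/2$, the terms containing $d^{1/4}$ are dominated by the Gaussian ones in the range $n\ge w^2$. The Gaussian terms are needed already when $K$ is a subspace.

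The restriction on the number of queries is essential. The next statement is the classical argument of minimizing over a net (compare \cite{Men}), and we include it to establish the gap.

\begin{theorem}
\label{t:net}
Suppose that Assumption \ref{a:main} holds, that $K\ni\beta^*$ is convex with diameter at most $\sigma$, and that $w_*\le w$. There is an estimator, depending on $K,w,L,\sigma$ and $\delta$, whose error is at most $C_L\sigma(w/\sqrt n+r_\delta)$ with probability at least $1-\delta$.
\end{theorem}

Take $wd^{1/4}\le n\le\sqrt d$ and $r=c\sigma wd^{1/4}/n$ in Theorem \ref{t:lower}. The hard sets then have diameter at most $\sigma$, so the two theorems differ by a factor of order $d^{1/4}/\sqrt n$. These are worst-case statements. Particular sets can behave better, and for sparse vectors the bound of \cite{Sas} is stronger than \eqref{rate} when $n<\sqrt d$. We have not determined the optimal logarithmic factors.

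The upper bounds follow from two propositions. The first is the central limit theorem.

\begin{proposition}
\label{p:clt}
Let $z_1,\dots,z_n\in\R^d$ be independent, centered and $L$-subexponential, and put $\Sigma=n^{-1}\sum_i\E z_iz_i^\top$. For every bounded set $T\ni0$ and every $1$-Lipschitz function $\phi:\R\to\R$,
\begin{align}
\label{clt}
\left|\E\phi\Big(F_T\Big(\frac1{\sqrt n}\sum_{i=1}^nz_i\Big)\Big)-\E\phi\big(F_T(\Sigma^{1/2}g)\big)\right|\le CL\left\{\Big(\frac D{\sqrt n}\Big)^{1/3}+\frac D{\sqrt n}\right\}w(T).
\end{align}
In particular,
\begin{align}
\label{compare}
\E F_T\Big(\sum_{i=1}^nz_i\Big)\le CL(\sqrt n+D)\,w(T).
\end{align}
\end{proposition}

If $\Sigma=I$, $L$ is fixed and $n/(\sqrt d\log^5(ed))\to\infty$, then \eqref{clt} gives $\E\|n^{-1/2}\sum_iz_i\|/\E\|g\|\to1$ uniformly over all norms. The power of $d$ is optimal. Indeed, take the rank-one design and let $T$ be the unit ball of the nuclear norm. Then $w(T)\le2\sqrt m$, and Jensen's inequality gives
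\begin{align}
\label{example}
\E F_T\Big(\sum_{i=1}^nx_i\Big)\ge\E\|x_1\|_\op=m\ge\tfrac12d^{1/4}w(T).
\end{align}

The second proposition is the one-step estimate behind \eqref{clt}. For a function $\Phi$ on $\R^d$, write $\Phi_t(y)=\E\Phi(y+\sqrt t\,g)$.

\begin{proposition}
\label{p:taylor}
Let $\Phi\in C^2(\R^d)$ satisfy $\|\nabla^2\Phi\|_*\le1$ everywhere. Fix $y\in\R^d$ and put
\[
\mathrm{Rem}(u)=\Phi_1(y+u)-\Phi_1(y)-\langle\nabla\Phi_1(y),u\rangle-\tfrac12u^\top\nabla^2\Phi_1(y)u.
\]
If $z$ is $1$-subexponential and $0<\varepsilon\le c/D$,then $|\E\,\mathrm{Rem}(\varepsilon z)|\le CD\varepsilon^3$.
\end{proposition}

\appendix
\section{Proofs of the main propositions}
Throughout this section, $\ell=\log(ed)$.

\subsection{Preparation}
Let $M\in(\R^d)^{\otimes p}$. We call the $p$ factors its \emph{legs}. For a set $A$ of legs, let $M_A$ be the matrix whose rows are indexed by the legs in $A$ and whose columns are indexed by the other legs. Put
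\[
\|M\|_{[A]}=\|M_A\|_\op,\qquad\rho_A(M)=M_AM_A^\top.
\]
We use three elementary facts.
\begin{itemize}
\item The norm $\|M\|_{[A]}$ is unchanged when $A$ is replaced by its complement.
\item It does not increase under an orthogonal projection acting only on legs in $A$, or only on legs outside $A$.
\item We have $\rho_i(M)=\tr_k\rho_{ik}(M)$, where $\tr_k$ is the partial trace over leg $k$. The partial trace preserves the semidefinite order.
\end{itemize}
For $p\ge2$, define
\[
\nu_k(M)=\max_{j\ne k}\|M\|_{[j]},\qquad\|M\|_\rt=\inf\Big\{\sum_{k=1}^p\nu_k(M^{(k)}):M=\sum_{k=1}^pM^{(k)}\Big\}.
\]
These are norms, and for $p=2$ they all equal the operator norm.

\begin{lemma}
\label{l:mono}
Let $i,j,k$ be distinct legs, and suppose that $\|M\|_{[i]}\le1$ and $\|M\|_{[j]}\le1$. Let $\Pi$, acting on legs $i$ and $k$, be the spectral projection of $\rho_{ik}(M)$ onto its eigenvalues larger than $1$. Then
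\[
\|M-\Pi M\|_{[ik]}\le1,\qquad\|\Pi M\|_{[i]}\le1,\qquad\|\Pi M\|_{[j]}\le1,\qquad\|\Pi M\|_{[jk]}\le1.
\]
\end{lemma}
\begin{proof}
The first bound follows from the definition of $\Pi$. The second follows by taking the partial trace of $\rho_{ik}(\Pi M)\preceq\rho_{ik}(M)$. The third holds because $\Pi$ does not act on leg $j$.

For the fourth, note that $\Pi\preceq\rho_{ik}(M)$, and hence
\begin{align}
\label{ptrace}
\tr_k\Pi\preceq\rho_i(M)\preceq I.
\end{align}
Let $\varphi$ be a unit tensor on legs $j,k$, and let $\psi$ be a unit tensor on the remaining legs, which include $i$. Write the singular value decomposition $\varphi=\sum_{b=1}^ds_bu_b\otimes v_b$, with $u_b$ on leg $j$ and $v_b$ on leg $k$. Using $\|M\|_{[j]}\le1$, then $\sum_bs_b^2=1$, and finally \eqref{ptrace}, we obtain
\begin{align*}
\langle\Pi M,\varphi\otimes\psi\rangle&=\sum_bs_b\langle M,u_b\otimes\Pi(v_b\otimes\psi)\rangle\le\sum_bs_b\|\Pi(v_b\otimes\psi)\|_\F\\
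&\le\Big(\sum_b\langle v_b\otimes\psi,\Pi(v_b\otimes\psi)\rangle\Big)^{1/2}=\langle\psi,(\tr_k\Pi)\psi\rangle^{1/2}\le1.\qedhere
\end{align*}
\end{proof}

\begin{lemma}
\label{l:step}
Let $p\ge3$, and let $M(g)$ be the tensor of order $p-1$ obtained by contracting leg $k$ of $M$ with $g$. Then
\[
\E\|M(g)\|_\rt\le Cp^{3/2}\ell^{1/2}\nu_k(M).
\]
\end{lemma}
\begin{proof}
Assume that $\nu_k(M)=1$. For $i\ne k$, let $\Pi_i$ be the projection of Lemma \ref{l:mono} on legs $i,k$. Put $N^{(i)}=\Pi_iM$ and $N^{(0)}=M-\sum_{i\ne k}N^{(i)}$. By that lemma,
\[
\max\{\|N^{(i)}\|_{[j]},\|N^{(i)}\|_{[jk]}\}\le1\quad\text{for }j\notin\{i,k\}.
\]
For every $j\ne k$, the same lemma gives $\|N^{(0)}\|_{[j]}\le p$ and
\[
\|N^{(0)}\|_{[jk]}\le\|M-N^{(j)}\|_{[jk]}+\sum_{i\notin\{j,k\}}\|N^{(i)}\|_{[jk]}\le p.
\]

We now use the following inequality \cite[Theorem 1.5]{Tro}. If $B_b$ are $d_1\times d_2$ matrices such that $\sum_bB_bB_b^\top$ and $\sum_bB_b^\top B_b$ have operator norm at most $a^2$, then
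\[
\P\Big(\Big\|\sum_bg_bB_b\Big\|_\op\ge au\Big)\le(d_1+d_2)e^{-u^2/2}.
\]
For any tensor $N$, the flattening of $N(g)$ at leg $j$ is such a series. It has size $d\times d^{p-2}$, and the two operator norms are $\|N\|_{[j]}^2$ and $\|N\|_{[jk]}^2$. A union bound over $j$ and integration give
\[
\E\max_{j\notin\{i,k\}}\|N^{(i)}(g)\|_{[j]}\le C\sqrt{p\ell},\qquad\E\max_{j\ne k}\|N^{(0)}(g)\|_{[j]}\le Cp\sqrt{p\ell}.
\]
The first maximum is $\nu_i(N^{(i)}(g))$, and the second dominates $\|N^{(0)}(g)\|_\rt$. The triangle inequality completes the proof.
\end{proof}

\begin{lemma}
\label{l:der}
Let $\Phi$ be as in Proposition \ref{p:taylor}. For all $p\ge3$, $y\in\R^d$ and $M\in(\R^d)^{\otimes p}$,
\[
|\langle\nabla^p\Phi_1(y),M\rangle|\le(Cp^2\sqrt\ell)^{p-2}\|M\|_\rt,\qquad\|\nabla^p\Phi_1(y)\|_\F\le\sqrt{(p-2)!}.
\]
\end{lemma}
\begin{proof}
Put $t=1/(p-2)$. For $2\le q\le p$, let $a_q$ be the supremum of $\langle\nabla^q\Phi_{(q-2)t}(y),M\rangle$ over all $y$ and all $M$ of order $q$ with $\|M\|_\rt\le1$. The duality between the nuclear and operator norms gives $a_2\le1$.

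Let $q\ge3$ and $\nu_k(M)\le1$. Derivative tensors are symmetric, so we may perform Gaussian integration by parts in leg $k$:
\[
\langle\nabla^q\Phi_{(q-2)t}(y),M\rangle=t^{-1/2}\,\E\big\langle\nabla^{q-1}\Phi_{(q-3)t}(y+\sqrt t\,g),M(g)\big\rangle\le t^{-1/2}a_{q-1}\E\|M(g)\|_\rt.
\]
By Lemma \ref{l:step} and the definition of $\|\cdot\|_\rt$, we get $a_q\le Cp^2\sqrt\ell\,a_{q-1}$. This proves the first bound.

The second follows from Parseval's identity for the Hermite expansion of $g\mapsto\nabla^2\Phi(y+g)$:
\[
\sum_{p\ge2}\frac{\|\nabla^p\Phi_1(y)\|_\F^2}{(p-2)!}=\E\|\nabla^2\Phi(y+g)\|_\F^2\le1.\qedhere
\]
\end{proof}

\begin{lemma}
\label{l:moment}
If $z$ is $1$-subexponential and $p\ge3$, then
\[
\|\E z^{\otimes p}\|_\rt\le Cp^{p+1}\ell^{3/2}d^{(p-2)/4}.
\]
\end{lemma}
\begin{proof}
Put $M=\E z^{\otimes p}$ and $b=p^pd^{(p-2)/4}$, and let $z'$ be an independent copy of $z$. Let $P$ be an orthogonal projection of rank $s$. By \eqref{moment} and Minkowski's inequality, $\|Pz'\|_2$ has $L^p$ norm at most $p\sqrt s$. Conditioning on $z'$, we see that $\langle Pz,Pz'\rangle$ has $L^p$ norm at most $p^2\sqrt s$. H\"older's inequality now gives
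\begin{align}
\label{twolegs}
\|(P\otimes P\otimes I^{\otimes(p-2)})M\|_\F^2=\E\langle Pz,Pz'\rangle^2\langle z,z'\rangle^{p-2}\le b^2s.
\end{align}

We construct decreasing projections, starting from $P_0=I$. Given $P_l$, let $P_{l+1}$ be the spectral projection of $\rho_1((P_l\otimes P_l\otimes I^{\otimes(p-2)})M)$ onto its eigenvalues larger than $2b^2$. Then $P_{l+1}\preceq P_l$. By \eqref{twolegs}, the rank is at least halved at each step, so $P_J=0$ for $J=\lfloor\log_2d\rfloor+1$. With $Q_l=P_l-P_{l+1}$, the construction gives
\begin{align}
\label{level}
\|(Q_l\otimes P_l\otimes I^{\otimes(p-2)})M\|_{[1]}\le\sqrt2\,b.
\end{align}
Since $M$ is symmetric, the same holds for any ordered pair of legs.

Expand $I=\sum_{l<J}Q_l$ on every leg. Group the terms by the largest level $l$ that occurs and by the first leg $k$ at which it occurs. This gives $M=\sum_{l<J}\sum_{k\le p}M^{l,k}$, where
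\[
M^{l,k}=\big((I-P_l)^{\otimes(k-1)}\otimes Q_l\otimes(I-P_{l+1})^{\otimes(p-k)}\big)M.
\]
Fix $j\ne k$ and apply $Q_{l'}$ to leg $j$ of $M^{l,k}$. The result vanishes unless $l'\le l$, and in that case $Q_l=Q_lP_{l'}$. It is therefore obtained by applying $Q_{l'}$ to leg $j$ of $M$, applying $P_{l'}$ to leg $k$, and then applying further projections to single legs. By \eqref{level}, its $[j]$-norm is at most $\sqrt2\,b$.

The ranges of the $Q_{l'}$ are orthogonal, so $\nu_k(M^{l,k})\le\sqrt{2J}\,b$. Summing over the $pJ$ pieces proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{p:taylor}}
Put $p_0=\lceil3\ell\rceil$ and $R=ep_0\sqrt d$. The second bound of Lemma \ref{l:der} gives $|\mathrm{Rem}(u)|\le\|u\|_2^3$. By \eqref{moment} and Minkowski's inequality,
\[
\E\|z\|_2^3\,\mathbf 1\{\|z\|_2>R\}\le R^{3-p_0}(p_0\sqrt d)^{p_0}=R^3e^{-p_0}\le C.
\]
At a cost of $C\varepsilon^3$, we may thus replace $z$ by $z\mathbf 1\{\|z\|_2\le R\}$, which is still $1$-subexponential. The same bound of Lemma \ref{l:der} shows that the Taylor series of $\Phi_1$ converges uniformly on bounded sets. Hence
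\[
|\E\,\mathrm{Rem}(\varepsilon z)|\le\sum_{p\ge3}t_p,\qquad t_p=\frac{\varepsilon^p}{p!}|\langle\nabla^p\Phi_1(y),\E z^{\otimes p}\rangle|.
\]

First consider $p\le p_0$. Lemmas \ref{l:der} and \ref{l:moment}, together with $p^p\le e^pp!$, give
\[
t_p\le C\ell^{3/2}\varepsilon^2(p^2\eta)^{p-2},\qquad\eta=C\varepsilon\sqrt\ell\,d^{1/4}.
\]
Since $\varepsilon\le c/D$, we have $p_0^2\eta\le1/2$. Therefore $(p^2\eta)^{p-2}\le p^2\eta\,2^{3-p}$, and these terms sum to at most $C\ell^2d^{1/4}\varepsilon^3\le CD\varepsilon^3$.

Next consider $p>p_0$. By \eqref{moment}, $\|\E z^{\otimes p}\|_\F^2=\E\langle z,z'\rangle^p\le2\,p!R^p$. The Cauchy--Schwarz inequality and Lemma \ref{l:der} give $t_p\le(\varepsilon\sqrt R)^p$. Since $\varepsilon\sqrt R\le1/e$, these terms sum to at most $C\varepsilon^3R^{3/2}e^{-p_0}\le C\varepsilon^3$. \qed

\subsection{Proof of Proposition \ref{p:clt}}
Write $F=F_T$ and $w=w(T)$. We may assume that $w>0$. Since $0\in T$, we have $F\ge0$, and every $v\in T$ satisfies $\|v\|_2\le\sqrt{2\pi}\,w$.

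For $\alpha>0$, put $\bar F(y)=\E F(y+\alpha g)$. This function is smooth and convex, and $0\le\bar F-F\le\alpha w$. Almost everywhere, $\nabla F$ lies in the closed convex hull of $T$. Hence $\|\nabla\bar F\|_2\le\sqrt{2\pi}\,w$, and integration by parts gives
\[
\|\nabla^2\bar F(y)\|_*=\Delta\bar F(y)=\alpha^{-1}\E\langle\nabla F(y+\alpha g),g\rangle\le w/\alpha.
\]

Let $\bar\phi$ be the convolution of $\phi$ with $N(0,\alpha^2w^2)$. Then $|\bar\phi-\phi|\le\alpha w$, $|\bar\phi'|\le1$ and $|\bar\phi''|\le1/(\alpha w)$. By the chain rule, the Hessian of $\bar\phi\circ\bar F$ has nuclear norm at most $(1+2\pi)w/\alpha\le8w/\alpha$. So the function
\[
\Phi(y)=\frac{\bar\phi(\bar F(\alpha y))}{8\alpha w}
\]
satisfies the hypothesis of Proposition \ref{p:taylor}. Since $|F(y+\alpha g)-F(y)|\le\alpha(F(g)+F(-g))$, we also have
\begin{align}
\label{smooth}
|8\alpha w\,\Phi_1(y/\alpha)-\phi(F(y))|\le4\alpha w\quad\text{for all }y.
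\end{align}

Let $g_1,\dots,g_n$ be independent centered Gaussian vectors with the same covariances as the $z_i$, and independent of them. By \eqref{moment}, these covariances are at most $4L^2I$, so the $g_i$ are $CL$-subexponential. In $\E\Phi_1(\sum_iz_i/(\alpha\sqrt n))$, replace the $z_i$ by the $g_i$ one at a time.

In each replacement we condition on the other summands, and the Taylor terms of order at most two cancel. Proposition \ref{p:taylor} applies with $\varepsilon=CL/(\alpha\sqrt n)$ provided that $\alpha\ge CLD/\sqrt n$. Together with \eqref{smooth}, it bounds the left-hand side of \eqref{clt} by
\[
8\alpha w+C\alpha w\,nD\varepsilon^3\le Cw\Big(\alpha+\frac{L^3D}{\alpha^2\sqrt n}\Big).
\]
The choice $\alpha=CL\{(D/\sqrt n)^{1/3}+D/\sqrt n\}$ proves \eqref{clt}.

For \eqref{compare}, take $\phi(t)=t$ and use $\theta^{1/3}\le1+\theta$ with $\theta=D/\sqrt n$. Also, $\E F(\Sigma^{1/2}g)\le2Lw$ by Jensen's inequality, because $\Sigma\preceq4L^2I$. \qed

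\section{Proofs of the main theorems}
Let $P$ be the law of $(x,\xi)=(x_1,\xi_1)$, let $P_n$ be the empirical measure, and let $\epsilon_i$ be independent random signs. Put
\[
f_v=H_\tau(\xi-x^\top v)-H_\tau(\xi),
\]
so that $|f_v|\le\tau|x^\top v|$. We first show that, for $\tau\ge4\sigma$,
\begin{align}
\label{curv}
\|v\|_2^2/4\le Pf_v\le\|v\|_2^2/2\quad\text{whenever }\|v\|_2\le\tau/(24L^2).
\end{align}
The term $h_\tau(\xi)x^\top v$ has mean zero. Adding it to $f_v$ gives a quantity between $0$ and $(x^\top v)^2/2$. This quantity equals $(x^\top v)^2/2$ when $|\xi|\le\tau/2$ and $|x^\top v|\le\tau/2$. Now $\P(|\xi|\le\tau/2)\ge3/4$, and by \eqref{moment},
\[
\E(x^\top v)^2\mathbf 1\{|x^\top v|>\tau/2\}\le192L^4\|v\|_2^4/\tau^2\le\|v\|_2^2/3.
\]
Independence gives \eqref{curv}.

\subsection{Proof of Theorem \ref{t:main}}
We use the standard localization scheme for convex Lipschitz losses \cite{ACL,CLL}.

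\subsubsection{Step 1: the empirical process}
Put $Z=n\sup_{v\in T_r}|(P_n-P)f_v|$. Symmetrization and contraction \cite{LT}, followed by \eqref{compare}, give
\begin{align}
\label{mean}
\E Z\le8\tau\,\E F_{T_r}\Big(\sum_i\epsilon_ix_i\Big)\le CL\tau(\sqrt n+D)w(T_r).
\end{align}

Next we bound the envelope $U=\sup_{v\in T_r}|x^\top v|$. Suppose that $\pi=\P(U>u)>0$. Conditionally on $\{U>u\}$, the vector $\epsilon_1x$ is centered, and by Jensen's inequality it is $L\log_2(2/\pi)$-subexponential. Applying \eqref{compare} to this conditional law, with one summand, gives
\[
u\le\E[U\mid U>u]\le CL\log(2/\pi)Dw(T_r).
\]
Thus $\|U\|_{\psi_1}\le CLDw(T_r)$.

Adamczak's inequality \cite[Theorem 4]{Ada} states that, with probability at least $1-\delta$,
\[
Z\le2\E Z+C\sqrt{n\log(4/\delta)\sup_vPf_v^2}+C\log(4/\delta)\Big\|\max_{i\le n}\sup_v|f_v(x_i,\xi_i)-Pf_v|\Big\|_{\psi_1}.
\]
Here $Pf_v^2\le\tau^2r^2$, and the last norm is at most $C\tau\log(en)\|U\|_{\psi_1}$. By \eqref{cond}, we conclude that $Z/n<r^2/16$ with probability at least $1-\delta$.

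\subsubsection{Step 2: localization}
Work on this event. Put $\omega(v)=\Omega(\beta^*+v)-\Omega(\beta^*)$ and $G(v)=P_nf_v+\omega(v)$. Suppose that $G(\hat v)\le r^2/16$ and $\|\hat v\|_2>r$. Since $G$ is convex and $G(0)=0$, we have $G\le r^2/16$ on the segment $[0,\hat v]$.

The function $\omega$ is finite and continuous on this segment. Let $v$ be the last point of the segment that lies in $T_r$. Then $\|v\|_2=r$ or $\omega(v)=r^2$. In the first case, \eqref{curv} and $\omega(v)\ge-\kappa r$ give
\[
G(v)>r^2/4-r^2/16-r^2/8=r^2/16.
\]
In the second case, $G(v)>r^2-r^2/16$. Both cases are contradictory. \qed

\subsection{Proof of Corollary \ref{c:main}}
For a constraint, $\kappa=0$ and $T_r\subset rT_*$. Under the sample size condition in (i), the right-hand side of \eqref{rate} is a value of $r$ satisfying \eqref{cond}. This proves \eqref{rate}.

If $\xi_i=0$, Assumption \ref{a:main} holds for every $\sigma>0$. The minimizers are then the points of $K$ that fit the data, whatever the value of $\tau$. Letting $\sigma\downarrow0$ proves the rest of (i).

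For (ii), put $r=Vw_*/\sqrt n$ and $\eta=\sqrt r$, both of which tend to zero. Suppose that $\|\hat\beta-\beta^*\|_2>r$. The empirical loss is nonincreasing along the segment from $\beta^*$ to $\hat\beta$. So some $v\in rT_*$ with $\|v\|_2=r$ satisfies $P_n[h_\tau(\xi-x^\top v)x^\top v]\ge0$. Define
\[
q_v=\mathbf 1\{|\xi|\le\tau-\eta\}\min\{(x^\top v)^2,\eta^2\}.
\]
Since $q_v\le(h_\tau(\xi)-h_\tau(\xi-x^\top v))x^\top v$, it follows that
\begin{align}
\label{sharp}
P_nq_v\le\frac rnF_{T_*}\Big(\sum_ih_\tau(\xi_i)x_i\Big).
\end{align}

The function $q_v$ is $2\eta$-Lipschitz in $x^\top v$. As in \eqref{mean}, this gives $\E\sup_{v\in rT_*}|(P_n-P)q_v|\le CL\eta r^2/V=o(r^2)$. Also,
\[
Pq_v\ge\P(|\xi|\le\tau-\eta)(r^2-48L^4r^4/\eta^2).
\]
Hence the left-hand side of \eqref{sharp} is at least $(\P(|\xi|<\tau)-o_\P(1))r^2$.

The vectors $h_\tau(\xi_i)x_i$ are centered and $\tau L$-subexponential, with covariance $\E h_\tau(\xi)^2I$. Moreover, $F_{T_*}(g)/w_*\to1$ in $L^1$, because $F_{T_*}$ is $1$-Lipschitz and $w_*\to\infty$. Apply \eqref{clt} with $\phi(t)=|t-(\E h_\tau(\xi)^2)^{1/2}w_*|$. It shows that the right-hand side of \eqref{sharp} is $((\E h_\tau(\xi)^2)^{1/2}+o_\P(1))r^2/V$. By the choice of $V$, the probability that \eqref{sharp} holds for some such $v$ tends to zero. \qed

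\subsection{Proof of Theorem \ref{t:lower}}
We hide a random point outside a known body, as is usual in oracle lower bounds \cite{BGK}. Put
\[
\varrho=\frac{rw}{16\sqrt m},\qquad K_0=\{\beta:\|\beta\|_*\le\varrho\},\qquad\beta^*\sim N\Big(0,\frac{r^2}dI\Big),\qquad K=\mathrm{conv}(K_0\cup\{\beta^*\}).
\]
Note that $\varrho\le r/16$, and that $d\ge w^4$ is large. Both (a) and (b) imply $n\le d/2$.

\subsubsection{Step 1: the instance is admissible}
With probability at least $0.95$, we have $r/2\le\|\beta^*\|_2\le2r$. On this event, $\mathrm{diam}(K)\le3r$. The tangent cone is generated by the vectors $z-\beta^*$ with $z\in K_0$, and these satisfy $\|z-\beta^*\|_2\ge\|\beta^*\|_2/2\ge r/4$. Hence
\[
w_*\le\frac{4\varrho}r\E\|g\|_\op+2\le\frac w2+2\le w.
\]

\subsubsection{Step 2: the posterior mean lies well inside $K_0$}
Let $X$ be the $n\times d$ design matrix, and put $\Gamma=\sigma^2I+(r^2/d)XX^\top$. Given the data, $\beta^*$ is Gaussian with covariance at most $(r^2/d)I$. When $\Gamma$ is invertible, its mean is $\mu=(r^2/d)X^\top\Gamma^{-1}y$. Since $\|x_i\|_*=m$ and $y\sim N(0,\Gamma)$ given $X$,
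\[
\E[\|\mu\|_*\mid X]\le\frac{mr^2}d\sqrt{n\tr\Gamma^{-1}}\le\frac{nr^2}{m\sqrt{\lambda_{\min}(\Gamma)}}.
\]
In case (a), $\lambda_{\min}(\Gamma)\ge\sigma^2$, so the right-hand side is at most $16c\varrho$.

In case (b), $n\le c\sqrt d$ and $\E\|XX^\top-dI\|_\F^2\le n^2d$. Thus $\lambda_{\min}(\Gamma)\ge r^2/2$ with probability at least $1-4c^2$. On that event, the right-hand side is at most $16\sqrt2\,c\varrho$.

In both cases, Markov's inequality gives $\P(\|\mu\|_*\le\varrho/2)\ge0.95$ when $c$ is small.

\subsubsection{Step 3: the queries do not reveal $\beta^*$}
Run the estimator on the data with the oracle of $K_0$ in place of that of $K$, and call the output $\hat\beta_0$. Associate a vector $\theta$ with each query. For a linear query, $\theta$ is the linear function. For the projection of a point $z$, $\theta$ is $z$ minus its projection onto $K_0$. The two oracles give the same answer if $\theta=0$ or
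\begin{align}
\label{hidden}
\langle\theta,\beta^*\rangle<\varrho\|\theta\|_\op=\max_{\beta\in K_0}\langle\theta,\beta\rangle.
\end{align}

Condition on the data and on the internal randomness of the estimator. Then all the vectors $\theta$ are fixed. Suppose that $\|\mu\|_*\le\varrho/2$. Since $\|\theta\|_2^2\le m\|\theta\|_\op^2$, a nonzero $\theta$ violates \eqref{hidden} with probability at most
\[
\P\Big(\langle\theta,\beta^*-\mu\rangle\ge\frac\varrho2\|\theta\|_\op\Big)\le\exp\Big(-\frac{\varrho^2d}{8r^2m}\Big)=e^{-w^2/2048}.
\]
There are at most $e^{cw^2}$ queries, and $w\ge C$. So all answers agree, and $\hat\beta=\hat\beta_0$, except with conditional probability $0.05$.

Under the same conditioning, $\hat\beta_0$ is fixed. The projection of $\beta^*$ onto the kernel of $X$ keeps its prior law, and this kernel has dimension at least $d/2$. By Anderson's inequality,
\[
\P(\|\hat\beta_0-\beta^*\|_2<r/2)\le\P(\chi^2_{\lceil d/2\rceil}<d/4)\le0.05.
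\]
Altogether, with probability at least $0.8$, the instance is admissible and the error is at least $r/2$. Hence some fixed admissible $\beta^*$ has the stated property. \qed

\subsection{Proof of Theorem \ref{t:net}}
Put $\tau=24L^2\sigma$ and $r=C_L\sigma(w/\sqrt n+r_\delta)$. If $r>\sigma$, any point of $K$ will do. Otherwise, let $\hat\beta$ minimize the Huber loss over a maximal $r$-separated subset $\mathcal N$ of $K$.

Let $v\in\mathcal N-\beta^*$, and put $u=\max\{\|v\|_2,r\}\le\sigma$. Since $\|f_v\|_{\psi_1}\le\tau Lu$, Bernstein's inequality gives
\[
\P(|(P_n-P)f_v|>u^2/8)\le2\exp\big(-cnu^2/(\tau L)^2\big).
\]
By Sudakov's minoration \cite{LT}, at most $e^{Cj^2w^2}$ of these $v$ satisfy $\|v\|_2\le jr$. We sum over the shells $(j-1)r\le\|v\|_2\le jr$, on which $u\ge jr/2$. For large $C_L$, this shows that $|(P_n-P)f_v|\le u^2/8$ for all $v\in\mathcal N-\beta^*$, with probability at least $1-\delta$.

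Some $v_0\in\mathcal N-\beta^*$ has norm at most $r$. If $\hat v=\hat\beta-\beta^*$ has norm at least $r$, then \eqref{curv} yields
\[
\|\hat v\|_2^2/8\le P_nf_{\hat v}\le P_nf_{v_0}\le5r^2/8.
\]
Hence $\|\hat v\|_2\le\sqrt5\,r$. \qed

\begin{thebibliography}{99}
\small
\bibitem{ALST} J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem{Ada} R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.} 13, 2008.
\bibitem{ACL} P. Alquier, V. Cottet and G. Lecu\'e. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.} 47, 2019.
\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.
\bibitem{BGK} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika} 48, 2001.
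\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 2014.
\bibitem{CLL} G. Chinot, G. Lecu\'e and M. Lerasle. Robust statistical learning with Lipschitz and convex loss functions. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem{Dir} S. Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{EL} R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. \emph{Geometric Aspects of Functional Analysis}, Springer, 2014.
\bibitem{GK} M. Genzel and C. Kipp. Generic error bounds for the generalized Lasso with sub-exponential data. \emph{Sampl. Theory Signal Process. Data Anal.} 20, 2022.
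\bibitem{HP} U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 1993.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LR} E. Lieb and M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. \emph{J. Math. Phys.} 14, 1973.
\bibitem{LKH} T.-C. Lin, I. Kim and M.-H. Hsieh. A new operator extension of strong subadditivity of quantum entropy. \emph{Lett. Math. Phys.} 113, 2023.
\bibitem{Men} S. Mendelson. ``Local'' vs.\ ``global'' parameters: breaking the Gaussian complexity barrier. \emph{Ann. Statist.} 45, 2017.
\bibitem{OT} S. Oymak and J. Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference} 7, 2018.
\bibitem{PV} Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory} 62, 2016.
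\bibitem{Que} M. Queyranne. Minimizing symmetric submodular functions. \emph{Math. Program.} 82, 1998.
\bibitem{Sas} T. Sasai. Estimation of sparse linear regression coefficients under $L$-subexponential covariates. arXiv:2304.11958, 2023.
\bibitem{SF} T. Sasai and H. Fujisawa. Sparse linear regression when noises and covariates are heavy-tailed and contaminated by outliers. arXiv:2408.01336, 2024.
\bibitem{SO} Y. Sattar and S. Oymak. Quickly finding the best linear model in high dimensions. arXiv:1907.01728, 2019.
\bibitem{SBR} V. Sivakumar, A. Banerjee and P. Ravikumar. Beyond sub-Gaussian measurements: high-dimensional structured estimation with sub-exponential designs. \emph{NeurIPS}, 2015.
\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
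\bibitem{Zha} A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 2018.
\end{thebibliography}
\end{document}
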